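# Learning Hot Parameters Before Cold Features Are Seen: The Client Complexity of Federated Submodel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many randomly sampled clients a server must contact to learn the hot part of a federated model whose other features are cold. Suppose that each of $N$ clients has a smooth, strongly convex loss on a submodel with at most $s$ features. Every feature is held by at least $n_{\min}$ clients, and the hot ones by at least $n_{\rm hot}$. Existing guarantees need order $N/n_{\min}$ contacts, enough to observe the coldest features. We show that far fewer suffice, even though the optimal hot parameters depend on the cold ones.

For quadratic losses we find the exact law. When the target error lies between the $(k-1)$-th and $k$-th terms of an explicit, geometrically decreasing sequence, the minimax number of contacts is $\Theta\big(N/(n_{\rm hot}^{1/k}n_{\min}^{1-1/k})\big)$. It is attained by $k$ rounds of federated submodel averaging (FedSubAvg), with learning rates so large that the cold parameters may diverge. For general losses and error $\varepsilon$, matching bounds show that $k$ is replaced by $(1/\varepsilon)^{\Theta(\log s)}$. The saving disappears for general losses, but not for quadratic ones, once $s$ is logarithmic in $n_{\rm hot}/n_{\min}$.

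## 1 Introduction

In cross-device federated learning (FL) [1], a server trains a model by contacting randomly sampled clients. In recommendation and language tasks, a client touches only a submodel, made of the dense layers and the embedding vectors of its own items or words. Ding et al. [2] observed that the number $n_m$ of clients holding feature $m$, its *heat*, varies by orders of magnitude, and that this dispersion slows down federated averaging. Their FedSubAvg multiplies the averaged update of feature $m$ by $N/n_m$. Related rescalings appear in [3, 4]. With $K$ clients per round and $T$ iterations, they proved a stationarity rate of $O(\sqrt{N/(n_{\min}KT)})$, where $n_{\min}$ is the smallest heat.

This rate is informative only after order $N/n_{\min}$ contacts. For the whole model that is unavoidable, since a parameter cannot be learned before any of its holders is seen. It leaves open the question behind the heat correction: *must the hot parameters wait for the cold ones?* They appear to, because they are coupled to the cold parameters through every client's loss. Indeed, the exact minimizer of the sampled losses can miss the hot optimum entirely until order $N/n_{\min}$ clients have been seen (Example 1).

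We show that they need not wait, and we determine by how much they can run ahead. The hot optimum is approximately an average over small patterns of clients connected by shared features. A sample that misses almost every cold feature still contains a few complete patterns, and the factors $N/n_m$ give them the correct weight.

Several lines of work are close to ours.

- Kong and Valiant [5] estimate the unexplained variance of a $d$-dimensional regression from $d^{1-1/\Theta(\log(1/\varepsilon))}$ samples by approximating the inverse covariance with a polynomial, and they prove a corresponding lower bound. This is the closest precedent for our quadratic upper bound. Their covariates are linear images of vectors with independent coordinates, and their target is one scalar. Higher-order influence functions [6] use similar expansions to remove nuisance bias.
- In property testing, reweighted collisions simulate local exploration with $n^{1-\Omega(1)}$ samples [7, 8]. Lower bounds of order $n^{1-1/k}$ are known for particular graph properties [9].
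- Our tools include chain-shaped quadratics [10], multilevel Picard iteration [11], and distributions that agree on all small sets of coordinates [12].

To our knowledge, no earlier result determines the cost of learning part of a federated optimum, or brings that cost below $N/n_{\min}$. Our contributions are the following.

- For quadratic losses, we determine the number of contacts up to a constant factor, for all values of $N$, $n_{\rm hot}$ and $n_{\min}$. We also determine the exact error levels at which its exponent changes (Corollary 1).
- We prove that FedSubAvg itself attains this law, with one local step and suitable learning rates. No number of rounds and no amount of local computation improves the order (Theorems 1 and 2).
- For general smooth, strongly convex losses, we give an estimator that needs $o(N/n_{\min})$ contacts, and a lower bound of the same form (Theorems 3 and 4).
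- We separate the two cases. The pattern size is $\Theta(\log(1/\varepsilon))$ for quadratic losses and $(1/\varepsilon)^{\Theta(\log s)}$ in general. Submodels of logarithmic size force $\Theta(N/n_{\min})$ contacts in the general case only (Corollary 2).

## 2 Problem Formulation

**Objective and Submodels.** The model is $\mathbf X=(\mathbf X_1,\dots,\mathbf X_M)$. Each *feature* $m$ has a parameter block $\mathbf X_m$ of arbitrary finite dimension, such as an embedding vector or all the dense layers. Client $i$ holds a nonempty set $S(i)$ of features, and
$$f(\mathbf X)=\frac1N\sum_{i=1}^N f_i(\mathbf X_{S(i)}),\qquad \mathbf X^*=\arg\min f .$$
Local gradients are padded with zeros when they are added.

**Assumption 1.** Each $f_i$ is $1$-strongly convex and $\kappa$-smooth on its own submodel, where $\kappa>1$. Moreover, $|S(i)|\le s$ and $\|\nabla f_i(0)\|\le G$ for all $i$, where $G\ge1$, and $2(f(0)-f(\mathbf X^*))\le1$.

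The two constants equal to $1$ only fix the units of $f$ and $\mathbf X$. The curvature condition is the convex case of the bounded-Hessian assumption in [2]. Throughout, we write
$$a=\frac{\kappa+1}2,\qquad c=\frac{\kappa-1}2,\qquad \theta=\frac ca,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

**Heat.** Let $n_m$ be the number of clients holding feature $m$, and let $p_m=n_m/N$. Fix integers $1\le n_{\min}\le n_{\rm hot}\le N$. Every feature has $n_m\ge n_{\min}$, and a feature is *hot* if $n_m\ge n_{\rm hot}$. Put $p_{\min}=n_{\min}/N$, $p_{\rm hot}=n_{\rm hot}/N$ and $\Delta=n_{\rm hot}/n_{\min}$.

Let $\mathbf D$ multiply block $m$ by $1/p_m$, and define the heat-weighted norm
$$\|\mathbf X\|_{\rm w}^2=\sum_m p_m\|\mathbf X_m\|^2=\frac1N\sum_i\|\mathbf X_{S(i)}\|^2 .$$
In this norm, $f$ is $1$-strongly convex and $\kappa$-smooth, with gradient $\mathbf D\nabla f$. If each $g_i$ is supported on $S(i)$, then
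$$\Big\|\mathbf D\,\frac1N\sum_i g_i\Big\|_{\rm w}^2\le\frac1N\sum_i\|g_i\|^2,\qquad \|\mathbf Dg_i\|_{\rm w}^2\le\frac{\|g_i\|^2}{p_{\min}}. \tag{1}$$
The first inequality is Jensen's inequality applied to each block.

**Client Complexity.** The server knows the heats and the constants above. A *contact* draws an independent, uniformly random client and reveals its identity, $S(i)$ and the entire function $f_i$. Lower bounds in this model therefore apply to every protocol with uniformly sampled clients. The error of an output $\hat{\mathbf X}$ is given by
$$\operatorname{err}(\hat{\mathbf X})^2=\sum_{m\ \rm hot}p_m\|\hat{\mathbf X}_m-\mathbf X^*_m\|^2 .$$
Taking $n_{\rm hot}=N$ measures the dense layers, and taking $n_{\rm hot}=n_{\min}$ measures the whole model.

Let $Q^*(\varepsilon)$ be the least number of contacts with which some estimator achieves $\mathbb E\operatorname{err}^2\le\varepsilon^2$ on all instances satisfying Assumption 1. Let $Q^*_{\rm quad}(\varepsilon)$ be the same quantity when all the $f_i$ are quadratic.

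Our answers are expressed through
$$\nu_k=\frac{N}{n_{\rm hot}^{1/k}\,n_{\min}^{1-1/k}}=\frac{\Delta^{1-1/k}}{p_{\rm hot}}=\frac{\Delta^{-1/k}}{p_{\min}},\qquad k\ge1 .$$
This sequence rises from $N/n_{\rm hot}$ towards $N/n_{\min}$. If $K\ge\lambda\nu_k$ and $\lambda\ge k$, then $1+1/(Kp_{\min})\le\Delta^{1/k}(1+1/\lambda)$, and so
$$\frac1{Kp_{\rm hot}}\Big(1+\frac1{Kp_{\min}}\Big)^{k-1}\le\frac{e}{\lambda}. \tag{2}$$

## 3 Algorithm Design

We begin with an example in which a tiny sample determines the hot optimum, and then give one algorithm for each class of losses.

### 3.1 Failure of the Sampled Minimizer

**Example 1.** All clients hold a scalar $u$. For $z=1,\dots,N/2$, a cold scalar $x_z$ is held by two clients, whose losses are
$$u^2+x_z^2-\sigma_z u x_z\qquad\text{and}\qquad u^2+x_z^2-\sigma_z'x_z .$$
The signs satisfy $\sigma_z\sigma'_z=\beta$ for a common unknown $\beta\in\{\pm1\}$. Eliminating the $x_z$ leaves $u^2-(u+\beta)^2/16$, so $u^*=\beta/15$.

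Suppose that in $Q$ contacts the two holders of $x_z$ are drawn $A_z$ and $B_z$ times. The minimizer of the sampled losses has
$$\hat u=\beta\,\frac{\sum_z A_zB_z/(A_z+B_z)}{4Q-\sum_z A_z^2/(A_z+B_z)},$$
where the sums run over the observed $z$. Hence $\mathbb E|\hat u|\le Q/(12N)$, and $\hat u$ tends to zero whenever $Q=o(N)$.

Now run two rounds of FedSubAvg from zero, with $K\le N$ clients per round and learning rates $\gamma_1,\gamma_2$. The result is $u=\gamma_1\gamma_2\beta NY/(2K^2)$. Here $Y$ counts the pairs formed by the second holder of some $x_z$ in round one and its first holder in round two. The mean of $Y$ is $K^2/(2N)$, and its variance has the same order. With $\gamma_1\gamma_2=4/15$, the hot parameter converges to $u^*$ as soon as $K\gg\sqrt N$. The updated cold parameters, meanwhile, have size $N/K$ or more.

### 3.2 FedSubAvg with Long Steps

Let $T_k$ be the Chebyshev polynomial of degree $k$. For $k\ge1$, define
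$$P_k(\lambda)=\frac{2\rho^k}{1-\rho^2}\,\big(T_k-\rho T_{k-1}\big)\Big(\frac{a-\lambda}{c}\Big).$$
This is a classical Bernstein–Szegő polynomial. Lemma 1 shows that $P_k(\lambda)=\prod_{t=1}^k(1-\gamma_t\lambda)$ with all $\gamma_t\in(1/\kappa,1)$.

> **Algorithm 1: FedSubAvg with long steps**
>
> 1. The server sets $\mathbf X^0=0$.
> 2. For $t=1,\dots,k$:
>    - The server draws a batch $C_t$ of $K$ clients.
>    - Each $i\in C_t$ downloads $\mathbf X^{t-1}_{S(i)}$ and returns its local gradient.
>    - The server sets $\mathbf X^t=\mathbf X^{t-1}-\gamma_t\,\mathbf D\,\frac1K\sum_{i\in C_t}\nabla f_i(\mathbf X^{t-1}_{S(i)})$.
> 3. The server outputs the hot blocks of $\mathbf X^k$.

This is the algorithm of [2] with one local step. The learning rates do not shrink with $Kp_{\min}$, so the iteration can be unstable on cold features. It is stopped before that instability reaches the hot ones.

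### 3.3 Federated Tree Averaging

For nonlinear gradients, noise in the cold parameters creates bias. We therefore first define an ideal estimator that can sample a holder of any chosen feature, and then simulate it with uniform contacts.

**Ideal Estimator.** Let $\varphi_i(y)=y-\nabla f_i(y)/a$ and $q=\lceil18\kappa\rceil$. Following the multilevel Picard scheme [11], set $Z_0(m)=0$ and
$$Z_h(m)=\sum_{l=0}^{h-1}\Big(\text{mean of }q^{h-l}\text{ copies of }Y_l(m)\Big),$$
with all copies independent. To generate $Y_l(m)$, draw a uniform holder $i$ of $m$ and put
$$Y_0(m)=\varphi_i(0)_m,\qquad Y_l(m)=\varphi_i\big(Z_l(S(i))\big)_m-\varphi_i\big(Z'_{l-1}(S(i))\big)_m\quad(l\ge1).$$
Here $Z_l(S(i))$ and $Z'_{l-1}(S(i))$ consist of fresh independent copies of $Z_l(m')$ and $Z_{l-1}(m')$, for $m'\in S(i)$.

List each $S(i)$ in exactly $s$ slots, repeating a feature if necessary. Make the recursive calls for all slots, and discard the outputs of the repeated ones. The client draws then form a rooted forest $\mathcal T$ of fixed shape and depth at most $h$. Vertex $v$ draws a holder $i_v$ of a feature $m_v$. At a root, $m_v=m$. Elsewhere, $m_v$ is the feature in a fixed slot of the parent's client.

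Write $Z_h(m;\mathbf i)$ for the value produced by the draws $\mathbf i=(i_v)_{v\in\mathcal T}$. Their density with respect to independent uniform clients is
$$\pi_m(\mathbf i)=\prod_{v\in\mathcal T}\frac{\mathbb 1\{m_v\in S(i_v)\}}{p_{m_v}} .$$

> **Algorithm 2: Federated tree averaging**
>
> 1. For each $v\in\mathcal T$, the server draws a batch $C_v$ of $K$ clients.
> 2. For each hot $m$, it outputs $\displaystyle\hat{\mathbf X}_m=K^{-|\mathcal T|}\sum_{\mathbf i\in\prod_vC_v}\pi_m(\mathbf i)\,Z_h(m;\mathbf i)$, omitting terms of weight zero.

Algorithm 2 applies the correction $N/n_m$ to the weight of a pattern, so that it never enters the argument of a gradient. We use the algorithm to settle the number of contacts, and do not claim that it is computationally practical.

## 4 Theoretical Analysis

### 4.1 FedSubAvg Is Optimal for Quadratic Losses

Define the error levels
$$\varepsilon_0=1,\qquad \varepsilon_k=\big(1+\kappa^{-1/2}\big)\rho^k\quad(k\ge1).$$

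**Theorem 1.** Under Assumption 1 with quadratic losses, Algorithm 1 satisfies
$$\mathbb E\operatorname{err}(\mathbf X^k)^2\le\varepsilon_k^2+\frac{k\,s^k(4\kappa^2)^{k-1}G^2}{Kp_{\rm hot}}\Big(1+\frac1{Kp_{\min}}\Big)^{k-1}.$$

*Proof.* See Appendix A.

By (2), the second term vanishes once $K\gg\nu_k$. The next theorem shows that no method passes the level $\varepsilon_k$ before the next scale, $\nu_{k+1}$.

**Theorem 2.** Let $k,J\ge1$ be integers. Suppose that $s\ge5$, $G\ge2J\kappa^{1/4}$ and $\lfloor\Delta/J\rfloor\ge k+1$. For every estimator with $Q$ contacts, there is a quadratic instance satisfying Assumption 1 on which
$$\mathbb E\operatorname{err}^2\ge\varepsilon_k^2\cdot\frac{1-2J^k(Q/\nu_{k+1})^{k+1}}{\big(1+\frac1{J\sqrt\kappa}\big)\big(1+\frac1{\lfloor\Delta/J\rfloor}\big)^2}.$$

*Proof.* See Appendix B.

**Corollary 1 (Exact law).** Fix $\kappa$, $s\ge5$, $k\ge1$ and $\varepsilon\in(\varepsilon_k,\varepsilon_{k-1})$. For every fixed $G\ge G_0(\kappa,\varepsilon)$, uniformly over $1\le n_{\min}\le n_{\rm hot}\le N$,
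$$Q^*_{\rm quad}(\varepsilon)=\Theta\Big(\frac{N}{n_{\rm hot}^{1/k}\,n_{\min}^{1-1/k}}\Big).$$
Algorithm 1 attains this order in $k$ rounds.

*Proof.* See Appendix B.

The minimax error is thus a staircase in the number of contacts. Take $n_{\rm hot}=N$ and bounded $n_{\min}$. Errors just above $\varepsilon_1,\varepsilon_2,\varepsilon_3,\dots$ then cost order $1,N^{1/2},N^{2/3},\dots$ contacts. At each of these budgets, almost every feature of heat $O(n_{\min})$ remains unobserved.

### 4.2 Client Complexity for General Losses

**Theorem 3.** Let $0<\varepsilon<1$, $h=\lceil2\kappa\ln(2G^2/\varepsilon^2)\rceil$ and $V=(4qs)^h$. Under Assumption 1, Algorithm 2 with a suitable $K$ gives
$$Q^*(\varepsilon)\le 7V^4(G/\varepsilon)^2\,\nu_V .$$

*Proof.* See Appendix C.

**Theorem 4.** Let $r\ge2$ and $h\ge1$ be integers, and put $d=\max\{2,\lceil r/10\rceil\}$ and $V=d^h$. If $s\ge2r+1$, $\Delta\ge(h+1)r^h$ and $\varepsilon\le(\theta/14)^h/(4\kappa)$, then
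$$Q^*(\varepsilon)\ge\nu_V/1500 .$$

*Proof.* See Appendix D.

**Corollary 2.** Fix $\kappa$ and $G$, and fix $\varepsilon$ sufficiently small in terms of them.

1. There are $c_1,c_2>0$, depending only on $\kappa$ and $G$, with the following property. For each fixed $s\ge5$ and all large $\Delta$,
$$\Omega(\nu_{V_1})\le Q^*(\varepsilon)\le O(\nu_{V_2}),\qquad V_j=(1/\varepsilon)^{c_j\log s}.$$
2. There is $c_3(\kappa,G,\varepsilon)>0$ such that $Q^*(\varepsilon)=o(N/n_{\min})$ as $\Delta\to\infty$, whenever $s\le(\log\Delta)^{c_3}$.
3. If $\Delta\ge256$ and $s\ge20\log_2\Delta+3$, then $Q^*(\varepsilon)=\Theta(N/n_{\min})$.

*Proof.* See Appendix E.

In contrast with part 3, Theorem 1 gives $Q^*_{\rm quad}(\varepsilon)\le\Delta^{-1/k+o(1)}N/n_{\min}$ whenever $\varepsilon>\varepsilon_k$ and $s=\Delta^{o(1)}$. Quadratic losses therefore keep their exponent on submodels far larger than those at which general losses lose the entire saving.

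## 5 Conclusion

Cold features slow down the learning of hot parameters, but only by a fractional power of the heat dispersion. For quadratic losses we found this power exactly and showed that FedSubAvg attains it. For general strongly convex losses we found the pattern size up to a constant factor in its logarithm, and showed that logarithmic submodel sizes remove the saving. The results require strong convexity, and the constants in the upper bounds grow as the target error shrinks. The exact exponent for general losses, and a practical algorithm that attains it, remain open.

## A Proof of Theorem 1

### A.1 Key Lemmas

We use the identities
$$\frac ac=\frac{\rho+\rho^{-1}}2,\qquad \frac{2\rho}c=\frac4{(\sqrt\kappa+1)^2},\qquad 1-\rho^2=\frac{4\sqrt\kappa}{(\sqrt\kappa+1)^2}. \tag{3}$$

**Lemma 1.** The polynomial $P_k$ has $k$ roots in $(1,\kappa)$ and satisfies $P_k(0)=1$. Moreover, $|P_k(\lambda)|\le\varepsilon_k\sqrt\lambda$ on $[1,\kappa]$.

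*Proof.* Since $T_j(a/c)=(\rho^j+\rho^{-j})/2$, we have $(T_k-\rho T_{k-1})(a/c)=\rho^{-k}(1-\rho^2)/2$. This gives $P_k(0)=1$.

For $\lambda=a-c\cos\phi$,
$$(T_k-\rho T_{k-1})(\cos\phi)=\operatorname{Re}\big[e^{\mathrm ik\phi}(1-\rho e^{-\mathrm i\phi})\big].$$
At $\phi=j\pi/k$ this equals $(-1)^j(1-\rho\cos\phi)$. The signs alternate for $j=0,\dots,k$, which gives $k$ roots. The square of the expression is at most $1+\rho^2-2\rho\cos\phi=2\rho\lambda/c$, and (3) gives the stated bound. ∎

Let $\mathbf A=\mathbf D\nabla^2f$. It is self-adjoint for $\langle\cdot,\cdot\rangle_{\rm w}$, with spectrum in $[1,\kappa]$. Let $\mathbf R_t=\prod_{j=t+1}^k(\mathbf I-\gamma_j\mathbf A)$, and let $\Pi$ be the projection onto the hot blocks.

**Lemma 2.** If $g$ is supported on some $S(i)$, then
$$\|\Pi\mathbf R_t\mathbf Dg\|_{\rm w}^2\le s\,(4\kappa^2s)^{k-t}\,\|g\|^2/p_{\rm hot}.$$

*Proof.* Write $\|\mathbf U\|_\infty=\max_m\|\mathbf U_m\|$. The block $(\mathbf{AU})_m$ is the average of $(\nabla^2f_i\,\mathbf U_{S(i)})_m$ over the holders $i$ of $m$. Hence $\|\mathbf{AU}\|_\infty\le\kappa\sqrt s\,\|\mathbf U\|_\infty$. Each factor of $\mathbf R_t$ therefore has $\infty$-norm at most $2\kappa\sqrt s$.

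Let $\mathbf U$ be supported on hot blocks, with $\|\mathbf U\|_{\rm w}=1$. Then $\|\mathbf U\|_\infty\le p_{\rm hot}^{-1/2}$. By self-adjointness,
$$\langle\mathbf U,\mathbf R_t\mathbf Dg\rangle_{\rm w}=\langle\mathbf R_t\mathbf U,g\rangle\le\sqrt s\,(2\kappa\sqrt s)^{k-t}p_{\rm hot}^{-1/2}\|g\|.$$
Take the supremum over $\mathbf U$. ∎

### A.2 Completing the Proof

Let $\xi_t=\mathbf D\big(\frac1K\sum_{i\in C_t}\nabla f_i(\mathbf X^{t-1})-\nabla f(\mathbf X^{t-1})\big)$. These are martingale differences, and
$$\mathbf X^k-\mathbf X^*=-P_k(\mathbf A)\mathbf X^*-\sum_{t=1}^k\gamma_t\mathbf R_t\xi_t .$$
By Lemma 1,
$$\|P_k(\mathbf A)\mathbf X^*\|_{\rm w}^2\le\varepsilon_k^2\langle\mathbf X^*,\mathbf A\mathbf X^*\rangle_{\rm w}=2\varepsilon_k^2\big(f(0)-f(\mathbf X^*)\big)\le\varepsilon_k^2 .$$

Put $v_t=\mathbb E\frac1N\sum_i\|\nabla f_i(\mathbf X^t)\|^2$ and $\eta=1+1/(Kp_{\min})$. Splitting a step into its conditional mean and its noise, (1) and $\gamma_t\le1$ give
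$$\mathbb E\|\mathbf X^t-\mathbf X^{t-1}\|_{\rm w}^2\le\eta\,v_{t-1}.$$
Smoothness and the triangle inequality then give $\sqrt{v_t}\le(1+\kappa\sqrt\eta)\sqrt{v_{t-1}}$. Thus $v_t\le G^2(4\kappa^2\eta)^t$.

Given the past, $\xi_t$ is a centered mean of $K$ independent terms. Lemma 2 yields
$$\mathbb E\|\Pi\mathbf R_t\xi_t\|_{\rm w}^2\le\frac{s(4\kappa^2s)^{k-t}v_{t-1}}{Kp_{\rm hot}}\le\frac{s^k(4\kappa^2\eta)^{k-1}G^2}{Kp_{\rm hot}} .$$
The noise terms have mean zero and are mutually orthogonal in expectation. Summing over $t$ proves the theorem. ∎

## B Proof of Theorem 2 and Corollary 1

### B.1 Key Lemmas

In all lower bounds, we split the clients into $\lfloor N/n_{\rm hot}\rfloor$ *groups*, with sizes between $n_{\rm hot}$ and $2n_{\rm hot}$. No feature is shared between groups. All clients of a group hold one scalar hot feature $u$. The submodels are fixed, and the losses of different groups are drawn independently.

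**Lemma 3.** Suppose that in each group $u^*=\beta\bar u$, where $\beta$ is a uniform sign and $\bar u\ge u_0>0$ is nonrandom. Suppose also that, for each group, the contacted set has the following property with probability at least $1-\delta$: the losses of its members are jointly independent of $\beta$. Then every estimator has $\mathbb E\operatorname{err}^2\ge(1-\delta)u_0^2$ on some instance.

*Proof.* Condition on a contacted set with this property. The estimate of $u$ is independent of $\beta$, so its mean squared error is at least $\bar u^2$. The weights $p_m$ of the groups' features $u$ sum to one. This bounds the average risk over instances, and hence the maximum risk. ∎

**Lemma 4.** Given $V$ disjoint sets of at most $n$ clients each, $Q$ contacts meet all of them with probability at most $(Qn/N)^V$.

*Proof.* Take a union bound over the assignments of $V$ distinct contacts to the sets. ∎

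We next build one chain on scalars $x_0,\dots,x_k$. Put $\tau=\sqrt{1-\rho^2}$ and
$$H_1=aI-c\begin{pmatrix}\rho&\tau\\\tau&-\rho\end{pmatrix},\qquad H_j=aI-c\begin{pmatrix}0&1\\1&0\end{pmatrix}\quad(2\le j\le k).$$
Each matrix has eigenvalues $1$ and $\kappa$. Fix signs $\sigma_1,\dots,\sigma_{k+1}$.

- For $j\le k$, *link* $j$ is the form $\ell_j=\frac12(x_{j-1},x_j)H_j(x_{j-1},x_j)^\top$, with the off-diagonal entries of $H_j$ multiplied by $\sigma_j$.
- Link $k+1$ is $\ell_{k+1}=\frac12x_k^2-\sigma_{k+1}bx_k$, where $b=J(\sqrt\kappa+1/J)^{1/2}\le2J\kappa^{1/4}$.

**Lemma 5.** The function $F=\sum_{j\le k}\ell_j+\ell_{k+1}/J$ has $2(F(0)-\min F)=1$. Its minimizer satisfies
$$x_0=\Big(\prod_{j=1}^{k+1}\sigma_j\Big)\,\varepsilon_k\Big(1+\frac1{J\sqrt\kappa}\Big)^{-1/2}.$$

*Proof.* Replacing $x_j$ by $x_j\prod_{l>j}\sigma_l$ reduces the claim to the case where all signs are positive. Set
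$$x_k=(\sqrt\kappa+1/J)^{-1/2},\qquad x_j=\rho^{k-j}x_k\quad(1\le j\le k),\qquad x_0=2\rho x_1/\tau .$$
By (3), $a-c\rho=c\tau^2/(2\rho)=\sqrt\kappa$ and $a-c/\rho=-\sqrt\kappa$. Direct substitution gives
$$\frac{\partial\ell_1}{\partial x_0}=0,\qquad \frac{\partial\ell_j}{\partial x_j}=\sqrt\kappa\,x_j\quad(1\le j\le k),\qquad \frac{\partial\ell_j}{\partial x_{j-1}}=-\sqrt\kappa\,x_{j-1}\quad(2\le j\le k).$$
Also $(x_k-b)/J=-\sqrt\kappa\,x_k$. Hence $\nabla F=0$ at this point, and $2(F(0)-\min F)=bx_k/J=1$. Finally, $2/\tau=(\sqrt\kappa+1)\kappa^{-1/4}$, which gives the value of $x_0$. ∎

### B.2 Completing the Proof of Theorem 2

**Construction.** Consider a group of size $n$, and let $C=\lfloor n/(Jn_{\min})\rfloor$. Then $k+1\le\lfloor\Delta/J\rfloor\le C\le2\Delta/J$.

Form $C$ *types* of $Jn_{\min}$ clients each, indexed by $\mathbb Z_C$. Call $n_{\min}$ clients of each type *special*. The fewer than $Jn_{\min}$ leftover clients hold only $u$, with loss $u^2/2$.

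Create $C$ chains, also indexed by $z\in\mathbb Z_C$. They share $x_0=u$, and chain $z$ has its own variables $x_{z,1},\dots,x_{z,k}$. For $j\le k$, give link $j$ of chain $z$ to every client of type $z+j$. Give link $k+1$ to the special clients of type $z+k+1$. A client's loss is the sum of its links.

Draw a uniform sign $\beta$. Independently for each chain, draw its $k+1$ signs uniformly, subject to their product being $\beta$.

**Admissibility.** The links of one client belong to different chains and use disjoint variables. Its Hessian is therefore block diagonal, with spectrum in $[1,\kappa]$. Its gradient at zero has norm at most $b\le G$.

For each $t$, the variables $x_{t-j,j}$ with $1\le j<k$ are held by exactly the types $t$ and $t+1$. Merge them into one feature $y_t$, which is absent if $k=1$. Each $x_{z,k}$ is a feature of its own. A client of type $t$ then holds $u$, $y_t$, $y_{t-1}$ and $x_{t-k,k}$, together with $x_{t-k-1,k}$ if it is special. This is at most five features, and every heat is at least $n_{\min}$.

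The losses of the typed clients sum to $Jn_{\min}\sum_zF_z$, where $F_z$ is the function of Lemma 5 for chain $z$. The leftover losses are nonnegative and vanish at zero. Since $CJn_{\min}\le n$, Lemma 5 gives $2(f(0)-f(\mathbf X^*))\le1$.

**The Optimum.** All chains have the same optimal $x_0$. Minimizing the typed clients' total loss over the other variables leaves a quadratic in $u$, centered at this $x_0$. Its curvature is independent of the signs and is at least $CJn_{\min}$. The leftover clients add curvature less than $Jn_{\min}$, centered at zero. Hence $u^*=\beta\bar u$, with nonrandom
$$\bar u\ge\varepsilon_k\Big(1+\frac1{J\sqrt\kappa}\Big)^{-1/2}\Big(1+\frac1C\Big)^{-1}.$$

**Indistinguishability.** Any $k$ signs of a chain are uniform and independent of $\beta$. So the observed losses are independent of $\beta$ unless all $k+1$ links of some chain are seen. Those links are held by disjoint sets of at most $Jn_{\min}$ clients. By Lemma 4, the probability of this event is at most
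$$\frac{2\Delta}J\,(QJp_{\min})^{k+1}=2J^k(Q/\nu_{k+1})^{k+1}.$$
Lemma 3 completes the proof. ∎

### B.3 Proof of Corollary 1

For the upper bound, apply Theorem 1 and (2) with $K=\lceil\lambda\nu_k\rceil$ and a large constant $\lambda$.

For the lower bound, first give every client of a group the loss $(u-\beta)^2/2$. A group is missed with probability at least $1-2Qp_{\rm hot}$. Lemma 3 then gives $Q^*_{\rm quad}(\varepsilon)\ge(1-\varepsilon^2)\nu_1/2$. This settles the case $k=1$, and also any bounded range of $\Delta$.

For $k\ge2$, choose $J$ with $\varepsilon_{k-1}^2/(1+1/(J\sqrt\kappa))>\varepsilon^2$, and set $G_0=2J\kappa^{1/4}$. For $\Delta$ above a constant, Theorem 2 with $k-1$ in place of $k$ shows that $Q/\nu_k$ must be bounded away from zero. ∎

## C Proof of Theorem 3

### C.1 Key Lemmas

Each $\varphi_i$ is $\theta$-Lipschitz and has $\|\varphi_i(0)\|\le G$. The optimality condition says that $\mathbf X^*_m$ is the average of $\varphi_i(\mathbf X^*_{S(i)})_m$ over the holders $i$ of $m$.

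**Lemma 6.** Let $\mathcal E_h=\sum_mp_m\mathbb E\|Z_h(m)-\mathbf X_m^*\|^2$ and $\omega=1-1/(2\kappa)$. Then $\mathcal E_h\le G^2\omega^h$.

*Proof.* Strong convexity gives $\mathcal E_0=\|\mathbf X^*\|_{\rm w}^2\le1\le G^2$. We proceed by induction on $h\ge1$.

The expectations of the $Y_l(m)$ telescope. Thus $\mathbb EZ_h(m)$ is the average of $\mathbb E\varphi_i(Z_{h-1}(S(i)))_m$ over the holders of $m$. Jensen's inequality gives
$$\sum_mp_m\|\mathbb EZ_h(m)-\mathbf X_m^*\|^2\le\frac1N\sum_i\mathbb E\big\|\varphi_i(Z_{h-1}(S(i)))-\varphi_i(\mathbf X^*_{S(i)})\big\|^2\le\theta^2\mathcal E_{h-1}.$$

The same exchange of sums shows that $\sum_mp_m\mathbb E\|Y_l(m)\|^2$ is at most $G^2$ for $l=0$, and at most $2\mathcal E_l+2\mathcal E_{l-1}$ for $l\ge1$. For $l<h$, both bounds are at most $4G^2\omega^{l-1}$ by induction.

Adding the squared bias and the variance,
$$\mathcal E_h\le G^2\omega^{h-1}\Big(\theta^2+4\sum_{j\ge1}(q\omega)^{-j}\Big).$$
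We have $\theta^2\le1-1/\kappa$ and $q\omega\ge9\kappa\ge8\kappa+1$. The bracket is therefore at most $1-1/\kappa+1/(2\kappa)=\omega$. ∎

**Lemma 7.** We have $|\mathcal T|\le(4qs)^h$, and $\|Z_h(m)\|\le G(3\sqrt s)^{h-1}$ for all draws.

*Proof.* Let $V_h$ be the number of vertices, with $V_0=V_{-1}=0$. By induction,
$$V_h\le\sum_{l<h}q^{h-l}(1+sV_l+sV_{l-1})\le3s(4qs)^h\sum_{j\ge1}(4s)^{-j}\le(4qs)^h .$$
Let $z_h$ be the largest possible value of $\|Z_h(m)\|$ over all $m$. Then $z_0=0$ and $z_h\le G+2\sqrt s\sum_{l<h}z_l$. Hence $z_h\le G(1+2\sqrt s)^{h-1}$. ∎

**Lemma 8.** For a nonempty $W\subseteq\mathcal T$, let $\pi_{m,W}$ be the marginal density of $(i_v)_{v\in W}$ in the ideal process, with respect to independent uniform clients. Then
$$\pi_{m,W}\le s^{h-1}\,p_m^{-1}\,p_{\min}^{-(|W|-1)}.$$

*Proof.* A root draws any given client with probability at most $1/n_m$. Suppose that a vertex draws each client with probability at most $\delta$. Its child then draws a given client $i'$ with probability at most
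$$\sum_{m'\in S(i')}\ \sum_{i:\,m'\in S(i)}\frac{\delta}{n_{m'}}\le s\delta .$$
So every single vertex has density at most $s^{h-1}/p_m$.

Order the vertices so that parents precede children, and apply this bound to the first vertex of $W$. Conditionally on all earlier draws, each later vertex is uniform on at least $n_{\min}$ clients. Its conditional density is therefore at most $1/p_{\min}$. ∎

### C.2 Completing the Proof

Fix $m$, and let $\Psi(\mathbf i)=\pi_m(\mathbf i)Z_h(m;\mathbf i)$. Under independent uniform clients, $\mathbb E\Psi=\mathbb EZ_h(m)$. By Lemma 6 and the choice of $h$, the total weighted squared bias of $\hat{\mathbf X}$ is at most $G^2\omega^h\le\varepsilon^2/2$.

To bound the variance, let $\Psi_W=\mathbb E[\Psi\mid(i_v)_{v\in W}]$. The terms of $\hat{\mathbf X}_m$ are indexed by one position in each batch. If two terms use the same position exactly in the batches of $W$, their expected inner product is $\mathbb E\|\Psi_W\|^2$. At most a fraction $K^{-|W|}$ of all pairs have this form. The pairs with $W=\emptyset$ contribute at most $\|\mathbb E\Psi\|^2$. Thus
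$$\mathbb E\|\hat{\mathbf X}_m-\mathbb E\hat{\mathbf X}_m\|^2\le\sum_{W\ne\emptyset}K^{-|W|}\,\mathbb E\|\Psi_W\|^2 .$$

Put $z=G(3\sqrt s)^{h-1}$. Lemma 7 gives $\|\Psi_W\|\le z\,\pi_{m,W}$. Since $\mathbb E\pi_{m,W}=1$, we get $\mathbb E\|\Psi_W\|^2\le z^2\max\pi_{m,W}$. By Lemma 8 and $|\mathcal T|\le V$, the variance is at most
$$\frac{z^2s^{h-1}p_{\min}}{p_m}\Big[\Big(1+\frac1{Kp_{\min}}\Big)^V-1\Big]\le\frac{z^2s^{h-1}V}{Kp_m}\Big(1+\frac1{Kp_{\min}}\Big)^{V-1}.$$

Since $\sum_mp_m\le s$, there are at most $s/p_{\rm hot}$ hot features. Also $z^2s^h\le G^2V^2$. Multiplying by $p_m$ and summing over the hot features bounds the total variance by
$$\frac{G^2V^3}{Kp_{\rm hot}}\Big(1+\frac1{Kp_{\min}}\Big)^{V-1}.$$
Choose $K=\lceil6V^3(G/\varepsilon)^2\nu_V\rceil$. By (2), the total variance is at most $e\varepsilon^2/6\le\varepsilon^2/2$. The algorithm makes at most $VK\le7V^4(G/\varepsilon)^2\nu_V$ contacts. ∎

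## D Proof of Theorem 4

### D.1 Key Lemmas

**Lemma 9.** There are sets $\Sigma_+,\Sigma_-\subseteq\{\pm1\}^r$ at Hamming distance at least $r/10$ with the following property. Under the uniform law on either set, any $d-1$ coordinates are independent uniform signs.

*Proof.* For $r\le10$, take the two parity classes.

For $r>10$ we use the Gilbert–Varshamov argument. A Hamming ball of radius $r/10$ has $B<2^{r/2}$ points, because the binary entropy of $1/10$ is below $1/2$. Let $\Lambda\subseteq\mathbb F_2^r$ be a maximal subspace whose nonzero words all have weight above $r/10$. By maximality, the balls around $\Lambda$ cover $\mathbb F_2^r$. Hence $|\Lambda^\perp|=2^r/|\Lambda|\le B$.

Since $B^2<2^r$, some $y$ is at distance above $r/10$ from $\Lambda^\perp$. Take the sets $\Lambda^\perp$ and $y+\Lambda^\perp$, written as signs. No nonzero word of $\Lambda$ is supported on $d-1$ coordinates, so both sets project uniformly onto any $d-1$ coordinates. ∎

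**Lemma 10 (Wells [13]).** Let $(y_j,\psi_j,g_j)$ be finitely many points, values and vectors in a Euclidean space. Suppose that for all $j,l$,
$$\psi_l-\psi_j-\tfrac12\langle g_j+g_l,y_l-y_j\rangle\le\tfrac c4\|y_l-y_j\|^2-\tfrac1{4c}\|g_l-g_j\|^2 .$$
Then there is a function $\psi$ with $c$-Lipschitz gradient such that $\psi(y_j)=\psi_j$ and $\nabla\psi(y_j)=g_j$ for all $j$.

### D.2 Completing the Proof

We use the groups of Appendix B.1. In each group, the hot optimum will decode a bit that is secret-shared among many clients.

**Submodels.** A *gadget* has types $(j,z)$, for $0\le j\le h$ and $z\in[r]^h$. Each type consists of $n_{\min}$ clients. A group of size $n$ contains $C=\lfloor n/((h+1)r^hn_{\min})\rfloor$ gadgets, and $1\le C\le\Delta$. Leftover clients hold only $u$.

Whenever $z$ and $z'$ agree outside coordinate $j$, the types $(j-1,z')$ and $(j,z)$ share a scalar feature. We call it an *output* of the former and an *input* of the latter, and index this input by $z'_j\in[r]$. Every client holds at most $r$ inputs, at most $r$ outputs, and $u$. Hence $|S(i)|\le2r+1\le s$, and every heat is at least $n_{\min}$.

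**Hidden Bits.** Independently for each gadget, label an $r$-ary tree of depth $h$ as follows. The root gets the group's uniform sign $\beta$. The children of a node with label $b$ get a fresh uniform vector from $\Sigma_b$.

Let $b_j(z)$ be the label of the node $(z_{j+1},\dots,z_h)$, which has height $j$. Then $b_h(z)=\beta$. The labels $b_{j-1}(z')$ of the $r$ types feeding $(j,z)$ form a vector in $\Sigma_{b_j(z)}$.

**Losses.** Put $\zeta=\theta/7$ and $\alpha_j=\zeta^j/(2\kappa\sqrt r)$, and let
$$\bar u=2\sqrt r\,\alpha_h\,\frac{Cr^hn_{\min}}n .$$
The fraction lies between $1/(2(h+1))$ and $1/(h+1)$. Therefore
$$\frac{(\theta/14)^h}{2\kappa}\le\frac{\sqrt r\,\alpha_h}{h+1}\le\bar u\le\sqrt r\,\alpha_h .$$

Each client has loss $\frac a2\|y\|^2+\psi(y)$ on its submodel, where $\nabla\psi$ is $c$-Lipschitz. Such a loss is $1$-strongly convex and $\kappa$-smooth. Leftover clients have $\psi=0$. For type $(0,z)$, the function $\psi$ is $-2a\alpha_0b_0(z)$ times the sum of its outputs.

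For $1\le j\le h$, the function $\psi$ depends on the inputs and on a variable $o$.

- If $j<h$, then $o$ is the vector of outputs. Put $o_j=\alpha_j\mathbf 1$ and $F_j=2a\alpha_j\mathbf 1$.
- If $j=h$, then $o=u$. Put $o_h=\bar u$ and $F_h=2a\sqrt r\,\alpha_h$.

In both cases, $\|o_j\|\le\sqrt r\,\alpha_j$ and $\|F_j\|=2a\sqrt r\,\alpha_j$. We require
$$\psi(\alpha_{j-1}\sigma,\,b\,o_j)=0,\qquad \nabla\psi(\alpha_{j-1}\sigma,\,b\,o_j)=(0,\,-bF_j)\qquad(b=\pm1,\ \sigma\in\Sigma_b). \tag{4}$$

We check the condition of Lemma 10. Its left side is zero for every pair of these points. For equal $b$, the two gradients coincide, so the right side is nonnegative. For opposite $b$, the points are at distance at least $2\alpha_{j-1}\sqrt{r/10}$, while the gradients differ by
$$2\|F_j\|=\tfrac47\,c\sqrt r\,\alpha_{j-1}\le c\cdot2\alpha_{j-1}\sqrt{r/10}.$$
So the right side is again nonnegative, and $\psi$ exists. Fix one such function for each level and group, independently of the labels. Only the losses at level $0$ depend on the labels.

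**Admissibility.** At level $0$, we have $\|\nabla f_i(0)\|=2a\sqrt r\,\alpha_0=a/\kappa\le1$. At level $j\ge1$, (4) gives
$$\|\nabla f_i(0)\|\le\|F_j\|+c\sqrt r(\alpha_{j-1}+\alpha_j)\le2a\sqrt r\,\alpha_0\le1 .$$
Strong convexity and (1) give $2(f(0)-f(\mathbf X^*))\le\|\mathbf D\nabla f(0)\|_{\rm w}^2\le1$. Thus Assumption 1 holds.

**The Optimum.** Set every output of type $(j,z)$ to $\alpha_jb_j(z)$, and set $u=\beta\bar u$. Each gadget client above level $0$ is then at one of the points in (4).

For an output of type $(j,z)$, the quadratic terms of its two types contribute $2an_{\min}\alpha_jb_j(z)$ to the derivative of $\sum_if_i$. The function $\psi$ of type $(j,z)$ cancels this, and that of the receiving type contributes zero. The derivative in $u$ is $an\beta\bar u-Cr^hn_{\min}\beta F_h=0$. This point is therefore the minimizer, and $u^*=\beta\bar u$.

**Indistinguishability.** Call a leaf $z$ *exposed* if some client of type $(0,z)$ is contacted. Call an internal node exposed if at least $d$ of its children are exposed.

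We claim that below an unexposed node, the joint law of the exposed leaves' labels does not depend on that node's label. This is trivial at a leaf. At an internal node, the subtrees are independent given the children's labels. By induction, the labels of unexposed children have no effect on the observations. There are at most $d-1$ exposed children, and their labels are uniform by Lemma 9. This proves the claim. Hence the observed losses are independent of $\beta$ unless the root of some gadget is exposed.

An exposed root has a complete $d$-ary subtree whose $V=d^h$ leaves are all exposed. Since $r\le10d$, the number of possible subtrees is at most
$$\binom rd^{(V-1)/(d-1)}\le(10e)^{2V}\le750^V .$$
By Lemma 4, some root in the group is exposed with probability at most
$$\Delta\,(750\,Qp_{\min})^V=(750\,Q/\nu_V)^V .$$
For $Q\le\nu_V/1500$, this is at most $1/4$. Lemma 3 now gives
$$\mathbb E\operatorname{err}^2\ge\frac34\Big(\frac{(\theta/14)^h}{2\kappa}\Big)^2>\varepsilon^2 .$$
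This proves the theorem. ∎

## E Proof of Corollary 2

**Part 1.** In Theorem 3, $\log V=O(\log s\cdot\log(1/\varepsilon))$. In Theorem 4, take $r=\lfloor(s-1)/2\rfloor$ and the largest $h$ allowed by $\varepsilon$. Then $h=\Theta(\log(1/\varepsilon))$. Since $s\le20d+2\le d^6$, we have $V\ge s^{h/6}$. Both bounds follow because $\nu_V$ is nondecreasing in $V$.

**Part 2.** With $h$ as in Theorem 3, let $c_3=1/(4h)$. For large $\Delta$ we have $V\le\sqrt{\log\Delta}$, so $V^4\Delta^{-1/V}\to0$. Theorem 3 then gives $Q^*(\varepsilon)=o(N/n_{\min})$.

**Part 3.** Apply Theorem 4 with $h=1$ and $r=\lceil10\log_2\Delta\rceil$. Its conditions hold when $\Delta\ge256$ and $\varepsilon\le\theta/(56\kappa)$. Since $V\ge\log_2\Delta$, we obtain $Q^*(\varepsilon)\ge N/(3000\,n_{\min})$.

For the matching upper bound, run FedSubAvg with the constant learning rate $1/a$. Its mean update is a $\theta$-contraction in $\|\cdot\|_{\rm w}$. Put $\delta_t=\mathbb E\|\mathbf X^t-\mathbf X^*\|_{\rm w}^2$. By (1), smoothness and $\|\mathbf X^*\|_{\rm w}\le1$,
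$$\delta_{t+1}\le\theta^2\delta_t+\frac{2G^2+4\kappa^2+4\kappa^2\delta_t}{Kp_{\min}} .$$
Take $K$ to be a large constant multiple of $N/n_{\min}$. A constant number of rounds then gives $\delta_t\le\varepsilon^2$, for every $s$. ∎
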